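\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\confBias}{\textit{ConfBias}}
\newcommand{\selBias}{\textit{SelBias}}
\newcommand{\measBias}{\textit{MeasBias}}
\newcommand{\statDisp}{\textit{StatDisp}}
\newcommand{\ACE}{\textit{ACE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Exact Range of Causal Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disparity between two groups can differ from the causal effect that it is meant to measure. Binkyt\.e, Zhioua and Turki expressed this bias in closed form for one binary confounder with known parameters, and studied when it is largest. We determine its exact range for a hidden confounder with any number of values, given only the observed data and a bound $\theta$ on the entropy of the confounder. For a binary outcome, each endpoint is the best of at most four explicit expressions and is attained with at most three strata. The existing entropy bounds have width at least of order $\sqrt\theta$, whereas the true width has order $\theta/\log(1/\theta)$. We also obtain exact ranges for bounded outcomes, for selection bias, for measurement bias with an unknown error mechanism and, below an explicit entropy level, for interaction contrasts.
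\end{abstract}

\section{Introduction}

An audit of an automated decision system usually reports the difference between the acceptance rates of two groups. If discrimination is understood as the causal effect of group membership, this number is biased. Binkyt\.e, Zhioua and Turki~\cite{BZT} gave formulas for the bias in four causal structures: confounding, selection, measurement and interaction. Their central formula covers one binary confounder, and its inputs are probabilities that involve this confounder. An auditor who does not observe the confounder cannot evaluate the formula, and has no reason to think that the confounder is binary. What the auditor needs is the set of values that the bias can take.

Several lines of work address this need. Bias identities for general confounders~\cite{VA} still require the hidden parameters. Bounds that use no side information~\cite{Manski} never determine the sign of the effect. Other bounds assume limits on the strength of the confounder's associations~\cite{DV,CCNSS}, or on the fraction of confounded units~\cite{BK,Duarte}. Zhang~\cite{Zhang} obtained tight bounds when the whole distribution of the confounder is known. Jiang, Wei and Kocaoglu~\cite{JWK} proposed to assume a single number, an upper bound $\theta$ on its entropy. That constraint is not convex, so they relaxed it to a constraint on mutual information and solved the relaxation numerically. The approach has since been applied to average effects and to instrumental variables~\cite{Mar,JK}. To our knowledge, the problem with the original entropy constraint has not been solved.

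Our main contribution is its solution for two groups, at every entropy level (Theorems~\ref{th:general} and~\ref{th:binary}). The answer is in closed form whenever the outcome takes finitely many values. It includes the sharp bounds for the query of~\cite{JWK}, with treatments and outcomes of any finite cardinality (Corollary~\ref{cor:single}). The improvement can be large. For equally sized groups with acceptance rates $0.6$ and $0.4$, the relaxation cannot exclude a zero effect once $\theta$ reaches about $0.029$ bits, while the exact threshold is $0.650$ bits. We then treat the other three structures of~\cite{BZT}. For contrasts among more than two groups, our formula is proved exact only below a stated entropy level.

\section{Preliminaries and earlier results}

The sensitive variable $A$ takes values in $\{0,1\}$ unless stated otherwise, and $p_a=\pr(A=a)>0$. The outcome $Y$ takes values in a Borel subset of $[0,1]$ that contains $0$ and $1$. The law of $(A,Y)$ is observed. For binary $Y$, we say that it has \emph{full support} if its four cells have positive probability.

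\begin{definition}
A \emph{model} consists of a law $w(z)=\pr(z)>0$ on a finite or countable set of \emph{strata}, probabilities $\pr(a|z)$, and an outcome law $\pr(\cdot|a,z)$ for every pair $(a,z)$. It is \emph{compatible} if it reproduces the observed law of $(A,Y)$, and \emph{positive} if $\pr(a|z)>0$ for all $a,z$. Its interventional laws are $\pr(\cdot|do(a))=\sum_z w(z)\pr(\cdot|a,z)$.
\end{definition}

We do not require positivity, so that the extremes are attained. Theorem~\ref{th:binary} shows that requiring it can only remove the endpoints in the binary case with full support.

\subsection{Statistical disparity and causal effect}

We write
\[
\statDisp=\ep[Y|A=1]-\ep[Y|A=0],\qquad \ACE=\ep[Y|do(1)]-\ep[Y|do(0)].
\]
The disparity adjusted for a variable $V$ is $\statDisp_V=\ep\big[\ep[Y|A=1,V]-\ep[Y|A=0,V]\big]$.

To treat the groups symmetrically, define the \emph{score} $S$ to be $Y$ in group $1$ and $1-Y$ in group $0$. Let $\mu(a,z)$ be the mean score under $\pr(\cdot|a,z)$, and put $\sigma_a=\ep[S|A=a]$ and $\tau_a=\sum_z w(z)\mu(a,z)$. Then
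\begin{equation}\label{eq:score}
\statDisp=\sigma_1+\sigma_0-1,\qquad \ACE=\tau_1+\tau_0-1 .
\end{equation}

\subsection{Entropy}

Shannon entropy $H$ is measured in bits. The binary entropy function is $h$, and $h^{-1}:[0,1]\to[0,\frac12]$ is its inverse, which is increasing and convex. We use three standard facts.
\begin{itemize}
\item[(E1)] Merging strata does not increase entropy.
\item[(E2)] Moving positive mass from a stratum to another that is at least as heavy strictly decreases entropy.
\item[(E3)] Entropy is continuous and strictly concave on a finite simplex.
\end{itemize}

\subsection{Closest earlier results}

For binary $A,Y,Z$, write $a_i,y_i,z_i$ for the events $A=i$, $Y=i$, $Z=i$. Theorem 4.2 of~\cite{BZT} states that
\begin{equation}\label{eq:BZT}
\statDisp-\ACE=\big(1-\pr(z_0|a_0)-\pr(z_1)\big)\Big(\alpha-\beta-\gamma+\delta+\frac{\gamma-\delta}{p_1}\Big),
\end{equation}
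where $\alpha,\beta,\gamma,\delta$ are the probabilities of $y_1$ given $(a_0,z_0)$, $(a_0,z_1)$, $(a_1,z_0)$, $(a_1,z_1)$.

Kumar, Li and El Gamal~\cite{KLE} studied the \emph{common entropy} of two variables, which is the least entropy of a third variable that makes them conditionally independent. They showed that three values suffice when one of the two is binary (their Lemma 2 and Proposition 6), and they computed it when both are binary (their Proposition 8). Common entropy was brought to causal inference in~\cite{KSDCV}.

The reduction in Section~\ref{sec:three} is thus anticipated by~\cite{KLE}, and Proposition~\ref{prop:law} is a version for bounded outcomes of the bounds of Zhang~\cite{Zhang}. We give direct proofs, which use garbling in the sense of Blackwell~\cite{Blackwell} and trimming as in~\cite{HM}. The new step is the solution of the nonconvex problem that remains after this reduction.

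\section{Types of Bias}

We keep the definitions of~\cite{BZT} and drop the restriction to binary auxiliary variables.

\paragraph{Confounding bias.} A variable $Z$, such as family wealth in a lending audit, causes both $A$ and $Y$. Ignoring it produces $\confBias=\statDisp-\ACE$.

\paragraph{Selection bias.} A variable $W$, such as the registry that holds an applicant's file, is caused by $A$ and $Y$. Adjusting for it produces $\selBias=\statDisp_W-\statDisp$.

\paragraph{Measurement bias.} The confounder $Z$ is hidden, and a proxy $T$, such as a wealth bracket, is generated from $Z$ alone. Adjusting for the proxy produces $\measBias=\statDisp_T-\ACE$.

\paragraph{Interaction bias.} With two sensitive attributes, the joint effect differs from the sum of the separate effects by a contrast among four groups. A hidden confounder biases this contrast as well.

\section{Confounding Bias}

\subsection{Three strata suffice}\label{sec:three}

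Let $R=[0,p_1)\times[0,p_0)$ and $p=(p_1,p_0)$. For $x=(x_1,x_0)\in R\cup\{p\}$, put $m_a=p_a-x_a$.

\begin{definition}
An \emph{$x$-model} has, for each $a$, a pure stratum $z^a$ of mass $x_a$ that contains only group $a$. It also has a mixed stratum $z^*$ that contains the remaining mass $m_a$ of each group. Empty strata are dropped. A point $x\in R\cup\{p\}$ is a \emph{cut} of a law $w$ if $x_1$ and $x_0$ are the $w$-masses of two disjoint sets of strata.
\end{definition}

The entropy of an $x$-model is $\cH(x)=H(x_1,x_0,1-x_1-x_0)$, and we use this notation on the closure of $R$. In a $p$-model $Z=A$. By (E1), every cut of $w$ satisfies $\cH(x)\le H(w)$.

\begin{lemma}\label{lem:three}
For every compatible model with confounder law $w$, there are a cut $x$ of $w$ and a compatible $x$-model with the same interventional laws. Conversely, if $x$ is a cut of $w$, every compatible $x$-model has the same interventional laws as some compatible model with confounder law $w$.
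\end{lemma}

\begin{proof}
Order the strata by decreasing $\pr(A=1|z)$, breaking ties by a fixed enumeration. Define
\[
J_1=\{z: w\{z'\preceq z\}\le p_1\},\qquad J_0=\{z: w\{z'\succeq z\}\le p_0\},\qquad x_a=w(J_a).
\]
These are disjoint initial and final segments. Every finite subset of $J_a$ has mass at most $p_a$, so $x_a\le p_a$. At most one stratum lies outside $J_1\cup J_0$, since two would give disjoint sets of masses greater than $p_1$ and $p_0$.

Write $n_a(z)=\pr(a,z)$. We claim that there are probability vectors $\kappa_*,\kappa_1,\kappa_0$ such that
\begin{equation}\label{eq:split}
n_a(z)=m_a\kappa_*(z)+x_a\kappa_a(z)\qquad\text{for all }a,z.
\end{equation}
If $J_1\cup J_0$ contains all strata, then $x=p$ and we take $\kappa_a=n_a/p_a$. Otherwise let $\bar z$ be the remaining stratum. Then $x_a+w(\bar z)>p_a$ for both $a$, so $x\in R$. Put
\[
c(z)=\min\Big\{\frac{n_1(z)}{m_1},\frac{n_0(z)}{m_0}\Big\},\qquad I=\Big\{z:\frac{n_1(z)}{m_1}>\frac{n_0(z)}{m_0}\Big\}.
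\]
The set $I$ is an initial segment. If $\bar z\in I$, then $w(I)\ge1-x_0=p_1+m_0$. Hence $I$ contains mass at least $m_0$ of group $0$, and $\sum_{z\in I}c(z)\ge1$. If $\bar z\notin I$, then $w(I^c)\ge p_0+m_1$, and in the same way $\sum_{z\notin I}c(z)\ge1$. In both cases $\kappa_*=c/\sum_z c(z)$ satisfies $m_a\kappa_*\le n_a$. The difference $n_a-m_a\kappa_*$ has total mass $x_a$, which proves \eqref{eq:split}.

In the new stratum $z^j$, $j\in\{*,1,0\}$, give group $a$ the outcome law $\sum_z\kappa_j(z)\pr(\cdot|a,z)$. This $x$-model is compatible by \eqref{eq:split}. Summing \eqref{eq:split} over $a$ gives $w=(m_1+m_0)\kappa_*+x_1\kappa_1+x_0\kappa_0$, so the interventional laws are unchanged.

For the converse, a cut divides the strata of $w$ into three blocks. Give each stratum the conditional laws that the $x$-model assigns to its block.
\end{proof}

Let $Q_a$ be the quantile function of $S$ given $A=a$. For $x\in R$ define
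\begin{equation}\label{eq:G}
\ell_a(x_a)=\frac1{m_a}\int_0^{m_a}Q_a(t/p_a)\,dt,\qquad D(x)=m_0\ell_1(x_1)+m_1\ell_0(x_0),\qquad G(x)=D(0)-D(x),
\end{equation}
and set $G(p)=D(0)$. Here $\ell_a(x_a)$ is the mean score of group $a$ after its highest scores, of total mass $x_a$, are removed. On $R$, the function $G$ is continuous and nondecreasing in each coordinate. Moreover $0\le G\le D(0)=p_0\sigma_1+p_1\sigma_0\le1$.

\begin{proposition}\label{prop:law}
The maximum of $\confBias$ over compatible $x$-models is $G(x)$. Its supremum over compatible models with confounder law $w$ is the supremum of $G$ over the cuts of $w$.
\end{proposition}

\begin{proof}
In a compatible $x$-model, $\tau_a=p_a\sigma_a+m_{1-a}\,\mu(a,z^*)+x_{1-a}\,\mu(a,z^{1-a})$. By \eqref{eq:score},
\[
\confBias=D(0)-\sum_a\big(m_{1-a}\,\mu(a,z^*)+x_{1-a}\,\mu(a,z^{1-a})\big).
\]
We have $\mu(a,z^{1-a})\ge0$, and the data do not constrain this number. If $x\in R$, then $z^*$ contains mass $m_a$ of group $a$, so $\mu(a,z^*)\ge\ell_a(x_a)$. All these inequalities become equalities when $z^a$ receives the highest scores of group $a$ and $\mu(a,z^{1-a})=0$. The second statement follows from Lemma~\ref{lem:three}.
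\end{proof}

When $w$ has two values, this gives the largest value of \eqref{eq:BZT} that the data and $\pr(z_1)$ allow.

\subsection{Bounded Outcome Case}

Let $B^+(\theta)$ be the supremum of $\confBias$ over compatible models with $H(Z)\le\theta$. Let $B^-(\theta)$ be the same quantity for the outcome $1-Y$. For $0\le\theta<H(A)$, put
\begin{equation}\label{eq:xi}
\varepsilon=h^{-1}(\theta),\qquad \xi(b)=(1-b)\,h^{-1}\Big(\frac{\theta-h(b)}{1-b}\Big)\quad(0\le b\le\varepsilon).
\end{equation}
Note that $\varepsilon<\min(p_1,p_0)$ and $\xi(0)=\varepsilon$. The proof below shows that $\xi$ is well defined.

\begin{theorem}\label{th:general}
Over compatible models with $H(Z)\le\theta$, the set of values of $\confBias$ is exactly $[-B^-(\theta),B^+(\theta)]$. Every value is attained with at most three strata. If $\theta\ge H(A)$, then $B^+(\theta)=D(0)$. If $\theta<H(A)$, then
\begin{equation}\label{eq:curve}
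B^+(\theta)=\max_{0\le b\le\varepsilon}G\big(b,\xi(b)\big).
\end{equation}
If in addition $Y$ takes finitely many values, let $N_a$ be the finite set $\{\pr(A=a,S>s):s\in[0,1]\}$. Then
\begin{equation}\label{eq:finite}
B^+(\theta)=\max\Big\{\max_{b\in N_1,\;b\le\varepsilon}G\big(b,\xi(b)\big),\ \max_{b\in N_0,\;b\le\varepsilon}G\big(\xi(b),b\big)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:law} and (E1), $B^+(\theta)$ is the supremum of $G(x)$ over the points $x\in R\cup\{p\}$ with $\cH(x)\le\theta$. If $\theta\ge H(A)$, it is attained at $p$. Assume $\theta<H(A)$ in Steps 1 and 2.

\emph{Step 1: the feasible set.} Let $F$ be the set of points in the closure of $R$ with $\cH(x)\le\theta$. If $x_a=p_a$ for some $a$, then $\cH(x)\ge H(A)$ by (E1). So $F$ is a compact subset of $R$, and $G$ attains its maximum on $F$.

On $F$ the mixed stratum is strictly the heaviest. Indeed, suppose $x_a\ge m_1+m_0$. Moving mass $m_a$ from $z^*$ to $z^a$ then lowers the entropy by (E2), and gives a point of $F$ whose coordinate $a$ equals $p_a$. This is impossible. A second use of (E2) now gives
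\begin{equation}\label{eq:down}
x\in F,\quad 0\le x'\le x,\quad x'\ne x\quad\Longrightarrow\quad\cH(x')<\cH(x).
\end{equation}
In particular, each coordinate of a point of $F$ satisfies $x_a<\frac12$ and $h(x_a)\le\theta$, so $x_a\le\varepsilon$.

Fix $b\le\varepsilon$. Since $\cH(b,0)\le\theta<\cH(b,p_0)$, there is a largest $v$ with $(b,v)\in F$, and it satisfies
\[
\theta=\cH(b,v)=h(b)+(1-b)\,h\Big(\frac v{1-b}\Big).
\]
The mixed stratum is heavier than $v$, so $v/(1-b)<\frac12$ and $v=\xi(b)$. As $G$ is nondecreasing, its maximum on $F\cap\{x_1=b\}$ is $G(b,\xi(b))$. The same holds with the coordinates exchanged. This proves \eqref{eq:curve}.

\emph{Step 2: finitely many outcomes.} Among the minimizers of $D$ on $F$, choose $x$ with the least entropy. By Step 1, \eqref{eq:finite} follows if $x_a\in N_a$ for some $a$. Suppose that this fails for both $a$. Since $0\in N_a$, the point $x$ is interior to $R$.

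The step function $Q_a$ is constant near $m_a/p_a$, with some value $k_a\ge0$. Near $x$ we therefore have $m_a\ell_a=k_am_a-g_a$, where the constant $g_a$ is nonnegative because $Q_a$ is nondecreasing. In the coordinates $m=(m_1,m_0)$, this gives locally
\[
D=\Lambda(m)-\Psi(m),\qquad \Lambda(m)=k_0m_1+k_1m_0,\qquad \Psi(m)=g_1\frac{m_0}{m_1}+g_0\frac{m_1}{m_0}.
\]
If $k_1=k_0=0$, then $D$ vanishes near $x$. Lowering $x_1$ slightly then contradicts the choice of $x$, by \eqref{eq:down}.

Otherwise, fix $m=p-x$ and $d=D(x)$, and note that $\Lambda(m)>0$. For $t$ near $0$ define
\[
n(t)=(m_1+tk_1,\ m_0-tk_0),\qquad \tilde m(t)=\frac{d+\Psi(n(t))}{\Lambda(m)}\,n(t),\qquad x(t)=p-\tilde m(t).
\]
Then $x(0)=x$. The function $\Lambda$ is linear with $\Lambda(n(t))=\Lambda(m)$, and $\Psi$ is invariant under scaling. Hence $D(x(t))=d$. Writing $n(t)=(n_1,n_0)$, we have
\[
\Lambda(m)\,\tilde m_1(t)=dn_1+g_1n_0+g_0\frac{n_1^2}{n_0},\qquad
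\Lambda(m)\,\tilde m_0(t)=dn_0+g_0n_1+g_1\frac{n_0^2}{n_1}.
\]
Both expressions are convex in $t$, because $n_1$ and $n_0$ are positive and affine in $t$. So for small $t>0$, the midpoint $\bar x$ of $x(t)$ and $x(-t)$ satisfies $0\le\bar x\le x$. The points $x(t)$ and $x(-t)$ are distinct, because $\tilde m_1/\tilde m_0=n_1/n_0$ is strictly increasing in $t$. By (E3) and \eqref{eq:down},
\[
\min\{\cH(x(t)),\cH(x(-t))\}<\cH(\bar x)\le\cH(x).
\]
One of the two points is therefore a minimizer of $D$ on $F$ with smaller entropy than $x$. This contradiction proves \eqref{eq:finite}.

\emph{Step 3: intermediate values.} In an extremal model, replace each outcome law by $\eta\,\pr(\cdot|a,z)+(1-\eta)\,\pr(\cdot|a)$, where $\eta\in[0,1]$. This preserves compatibility and the law of $(Z,A)$, and it multiplies the bias by $\eta$. So all of $[0,B^+(\theta)]$ is attained. Replacing $Y$ by $1-Y$ changes the sign of the bias and gives the negative part of the interval.
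\end{proof}

\subsection{Binary Model Case}

For binary $Y$, put $u_1=\pr(A=1,Y=1)$ and $u_0=\pr(A=0,Y=0)$. With $t_+=\max(t,0)$, definition \eqref{eq:G} becomes
\begin{equation}\label{eq:Gbin}
G(x_1,x_0)=\frac{p_0u_1}{p_1}+\frac{p_1u_0}{p_0}-\frac{p_0-x_0}{p_1-x_1}(u_1-x_1)_+-\frac{p_1-x_1}{p_0-x_0}(u_0-x_0)_+ .
\end{equation}

\begin{theorem}\label{th:binary}
Let $Y$ be binary and $\theta<H(A)$. The largest confounding bias that a confounder of entropy at most $\theta$ can produce is
\begin{equation}\label{eq:main}
B^+(\theta)=\max\big\{G(\varepsilon,0),\ G(0,\varepsilon),\ G(u_1,\xi(u_1)),\ G(\xi(u_0),u_0)\big\},
\end{equation}
where the third term is present only if $u_1\le\varepsilon$, and the fourth only if $u_0\le\varepsilon$. Replacing each $u_a$ by $p_a-u_a$ gives $B^-(\theta)$.

Under full support, and for every $\theta>0$, each value in $(-B^-(\theta),B^+(\theta))$ is attained by a positive compatible model with $H(Z)\le\theta$.
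\end{theorem}

\begin{proof}
Here $N_a=\{0,u_a\}$, so \eqref{eq:main} is \eqref{eq:finite}.

For the last statement, we first find points $x\in R$ with $\cH(x)<\theta$ and $G(x)$ arbitrarily close to $B^+(\theta)$. If $\theta<H(A)$, shrink a maximizer slightly toward $0$ and use \eqref{eq:down}. If $\theta\ge H(A)$, assume by symmetry that $p_1\le\frac12$, and take $x=(p_1-\eta,0)$. For small $\eta>0$ we have $D(x)=\eta u_0/p_0$ and $\cH(x)<H(A)$.

In the extremal $x$-model, the mixed stratum contains units of score $0$ from both groups, by full support. For each nonempty pure stratum, move into it a small mass of such units from the opposite group. The resulting model is positive and compatible. Its entropy and bias tend to $\cH(x)$ and $G(x)$ as the moved mass tends to zero. Step 3 above preserves positivity and supplies the remaining values.
\end{proof}

The next corollary solves the problem that is relaxed in~\cite{JWK}.

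\begin{corollary}\label{cor:single}
Let $A$ and $Y$ have arbitrary finite ranges of size at least two. Fix values $a,y$, and put $\pi=\pr(a)\in(0,1)$ and $u=\pr(a,y)$. For $\theta<h(\pi)$ and $\varepsilon=h^{-1}(\theta)$, define
\[
L(v)=v+\min\Big\{\frac{(1-\pi-\varepsilon)\,v}{\pi},\ \frac{(1-\pi)(v-\varepsilon)_+}{\pi-\varepsilon}\Big\}.
\]
For $\theta\ge h(\pi)$, define $L(v)=v$. Over compatible models with $H(Z)\le\theta$, the range of $\pr(y|do(a))$ is exactly $[L(u),\,1-L(\pi-u)]$.
\end{corollary}

\begin{proof}
Let $A'$ be the indicator of $A=a$. Let $Y'$ be the indicator of $Y=y$ when $A'=1$, and let $Y'=1$ when $A'=0$. A compatible model for $(A,Y)$ induces one for $(A',Y')$ with the same $Z$, in which group $0$ has score $0$ in every stratum. Its average effect is $\pr(y|do(a))-1$. Conversely, any such model for $(A',Y')$ extends to a compatible model for $(A,Y)$: draw the discarded details from their observed conditional laws, independently of $Z$, and arbitrarily where these laws are undefined.

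For $(A',Y')$ we have $u_1=u$ and $u_0=0$, so the extremal models of Proposition~\ref{prop:law} are of this kind. They give $\pr(y|do(a))=u+D(x)$ for $x\in R$, and $u$ for $x=p$. The two terms in the minimum defining $L(u)$ are $D(0,\varepsilon)$ and $D(\varepsilon,0)$. The fourth candidate in \eqref{eq:main} equals the first, and the third is present only when $D(\varepsilon,0)=0$. This proves the lower endpoint. The upper endpoint follows by using the event $Y\ne y$, and Step 3 gives the values in between.
\end{proof}

\section{Selection Bias}

For binary variables and equally sized groups, it was observed in~\cite{BZT} that selection bias is confounding bias with the opposite sign. The same observation transfers our result.

\begin{theorem}\label{th:sel}
Let $Y$ be binary, assume full support, and let $\theta>0$. Consider all discrete colliders $W$ with $H(W)\le\theta$ for which $\statDisp_W$ is defined. The infimum of $\selBias$ is $-B^+(\theta)$, its supremum is $B^-(\theta)$, and every value strictly between them is attained.
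\end{theorem}

\begin{proof}
Choosing the law of $W$ given $(A,Y)$ amounts to choosing a joint law of $(W,A,Y)$ with the observed marginal. The adjusted disparity is defined exactly when both groups occur at every value of $W$. These joint laws are precisely the positive compatible models with $Z=W$. Under this correspondence $\statDisp_W=\ACE$, so $\selBias=-\confBias$. Now apply Theorems~\ref{th:general} and~\ref{th:binary}.
\end{proof}

\section{Measurement Bias}

The binary measurement formula of~\cite{BZT} and the restoration formula of~\cite{KP} take the error mechanism $\pr(T|Z)$ as an input. We leave this mechanism and the range of $Z$ unrestricted. We assume only that $Z$ is discrete given $T$, with $H(Z|T)\le\theta$.

Let $Y$ be binary, and let the observed law of $(A,Y)$ given $T=t$ have full support for every $t$. The proxy may be discrete, continuous or a vector. After a measurable relabeling we may assume $T\in[0,1]$. Write $G_t$ and $B_t^+$ for \eqref{eq:Gbin} and $B^+$ computed from the law given $T=t$. For the same law, let
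\[
C(t)=\{(0,0),\ (u_1,0),\ (0,u_0),\ (u_1,u_0),\ (p_1,p_0)\}.
\]

\begin{theorem}\label{th:meas}
Let $\theta>0$. Let $M^*(\theta)$ be the supremum of $\measBias$ over the models that reproduce the law of $(T,A,Y)$ and satisfy $H(Z|T)\le\theta$. Define
\begin{equation}\label{eq:M}
M(\theta)=\min_{\lambda\ge0}\Big\{\lambda\theta+\ep\max_{x\in C(T)}\big(G_T(x)-\lambda\cH(x)\big)\Big\}.
\end{equation}
\begin{enumerate}
\item[(i)] We have $M(\theta)-\sup_t\pr(T=t)\le M^*(\theta)\le M(\theta)$. In particular, $M^*(\theta)=M(\theta)$ if $T$ has no atoms.
\item[(ii)] If $T$ takes finitely many values, then
\[
M^*(\theta)=\max\Big\{\sum_t\pr(t)B_t^+(\theta_t):\ \theta_t\ge0,\ \sum_t\pr(t)\theta_t\le\theta\Big\}.
\]
Some maximizer has $\theta_t\in\cH(C(t))$ for all but at most one $t$.
\end{enumerate}
The infimum of $\measBias$ is obtained by replacing $Y$ with $1-Y$ and changing the sign.
\end{theorem}

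\begin{proof}
The proxy is independent of $(A,Y)$ given $Z$. Conditioning on $T=t$ therefore changes only the law of $Z$, and gives a model compatible with the law of $(A,Y)$ given $t$. The confounding biases of these conditional models average to $\measBias$, and their entropies average to $H(Z|T)$. Conversely, any measurable family of conditional models, with stratum variable $U$, is realized by $Z=(T,U)$.

\emph{Upper bound in (i).} By Proposition~\ref{prop:law} and (E1), it suffices to show that $f=G_t-\lambda\cH$ attains its maximum over $R\cup\{p\}$ in $C(t)$. Fix $x_0$. The function
\[
\frac{u_1-x_1}{p_1-x_1}=1-\frac{p_1-u_1}{p_1-x_1}
\]
is concave in $x_1$. By \eqref{eq:Gbin} and (E3), both $G_t$ and $f$ are convex in $x_1$ on $[0,u_1]$ and on $[u_1,p_1)$. As $x_1\uparrow p_1$, the limit of $f$ is at most $f(p)$, because $G_t\le G_t(p)$ and $\cH(p_1,x_0)\ge\cH(p)$. Without decreasing $f$, we can thus replace $x$ by $p$ or move $x_1$ into $\{0,u_1\}$. In the second case, repeat the argument for $x_0$.

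\emph{Lower bound in (i).} The expression in braces in \eqref{eq:M} is convex and continuous in $\lambda$, and it is at least $\lambda\theta$. So it has a minimizer $\lambda^*$. Among the points of $C(t)$ that maximize $G_t-\lambda^*\cH$, let $x^-(t)$ have the least entropy and $x^+(t)$ the greatest, with ties broken by the order of the list.

By dominated convergence, the right derivative at $\lambda^*$ is $\theta-\ep\,\cH(x^-(T))$, and it is nonnegative. If $\lambda^*=0$, the extremal $x^-(t)$-models therefore meet the constraint and attain $M(\theta)$. If $\lambda^*>0$, the left derivative also gives $\ep\,\cH(x^+(T))\ge\theta$.

In that case, use the extremal $x^+(t)$-model for $t<c$ and the extremal $x^-(t)$-model for $t\ge c$. The resulting conditional entropy $e(c)$ is nondecreasing and left-continuous, with $e(0)\le\theta$. Take the largest $c\in[0,1]$ with $e(c)\le\theta$. Switching to $x^+$ at $t=c$ as well would bring the entropy to at least $\theta$. Hence
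\begin{align*}
\lambda^*(\theta-e(c))&\le\pr(T=c)\,\lambda^*\big(\cH(x^+(c))-\cH(x^-(c))\big)\\
&=\pr(T=c)\big(G_c(x^+(c))-G_c(x^-(c))\big)\le\pr(T=c).
\end{align*}
The constructed model has bias $M(\theta)-\lambda^*(\theta-e(c))$, which proves (i).

\emph{Part (ii).} The first paragraph gives the formula with a supremum in place of the maximum. We may restrict $\theta_t$ to $[0,H(A|T=t)]$. Divide this interval at the points of $\cH(C(t))$ that it contains. On each piece, excluding its right endpoint, the list of candidates in \eqref{eq:main} is fixed. The moving coordinate $\xi(b)$ of each candidate is a convex function of $\theta_t$, and it stays on one side of the corresponding $u_a$. On either side, $G_t$ is convex and nondecreasing in that coordinate. So $B_t^+$ is convex on the half-open piece. Since $B_t^+$ is nondecreasing, it is also convex on the closed piece.

For each choice of pieces, we are thus maximizing a convex function over the intersection of a box and a half-space. The maximum is attained at a vertex, and a vertex has at most one coordinate strictly inside its interval.
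\end{proof}

\section{Interaction Bias}

Now let $A$ range over $K\ge2$ groups, and let $Y$ be binary. For real coefficients $c_a$, define
\[
\textit{Bias}_c=\sum_a c_a\big(\pr(Y=1|a)-\pr(Y=1|do(a))\big).
\]
For two binary attributes, order the groups as $11,10,01,00$. Then $c=(1,-1,-1,1)$ gives the error that confounding induces in the interaction term of~\cite{BZT}, and $c=(1,0,0,-1)$ gives the error in their intersectional disparity.

Let $S=Y$ in the groups with $c_a\ge0$, and $S=1-Y$ in the others. Put $u_a=\pr(A=a,S=1)$, and define $p_a,\sigma_a,\tau_a$ as before. Then $\textit{Bias}_c=\sum_a|c_a|(\sigma_a-\tau_a)$.

\begin{theorem}\label{th:int}
Let $0\le\varepsilon<\min_a p_a$. Every compatible model with $H(Z)\le h(\varepsilon)$ satisfies
\[
\textit{Bias}_c\le\varepsilon\max_a\Gamma_a,\qquad
\Gamma_a=\sum_b|c_b|\sigma_b+|c_a|\Big(\frac{(1-\sigma_a)(1-\varepsilon)}{p_a-\varepsilon}-1\Big).
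\]
If $\varepsilon\le u_a$ for some maximizing group $a$, a binary confounder attains the bound. In particular, the bound is exact whenever $\varepsilon\le\min_a u_a$.
\end{theorem}

\begin{proof}
We have $-\log_2\max_z w(z)\le H(Z)<1$, so some stratum $z^*$ has mass $1-r>\frac12$. By (E1), $r\le\varepsilon$. Put $r_a=\pr(A=a,Z\ne z^*)$ and $v_a=\pr(A=a,S=1,Z\ne z^*)$, so that $v_a\le r_a$ and $\sum_a r_a=r$. The strata other than $z^*$ contribute at least $v_a$ to $\tau_a$. Hence
\[
\tau_a\ge v_a+(1-r)\frac{u_a-v_a}{p_a-r_a}\ge r_a+(1-r)\frac{u_a-r_a}{p_a-r_a},
\]
where the second inequality uses $1-r\ge p_a-r_a$. Substituting $u_a=p_a\sigma_a$ gives
\[
\sigma_a-\tau_a\le r\sigma_a+r_a\Big(\frac{(1-\sigma_a)(1-r)}{p_a-r_a}-1\Big).
\]
Since $\frac{1-r}{p_a-r_a}\le\frac{1-r}{p_a-r}\le\frac{1-\varepsilon}{p_a-\varepsilon}$, we obtain $\textit{Bias}_c\le\sum_a r_a\Gamma_a$. Also $\Gamma_a\ge\sum_{b\ne a}|c_b|\sigma_b\ge0$, so this sum is at most $\varepsilon\max_a\Gamma_a$.

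For equality, let a second stratum consist of mass $\varepsilon$ from the cell $(A=a,S=1)$ of a maximizing group. Give every other group score $0$ in that stratum.
\end{proof}

This proof uses only the mass of the heaviest stratum. It is therefore also a bound for the model with a limited fraction of confounded units~\cite{BK}, in which Duarte~\cite{Duarte} gives the sharp bounds for two groups.

\section{Bias Analysis}

We return to two groups and ask how large the bias can be, when it can account for the whole disparity, and how much the earlier bounds lose.

\subsection{The largest bias}

In~\cite{BZT}, the peak of the bias is located by maximizing the two factors of \eqref{eq:BZT} separately. The following bound accounts for the constraints on those factors and holds for every discrete confounder.

\begin{corollary}
If $H(Z)\le\theta<H(A)$, then
\[
|\confBias|\le\frac{h^{-1}(\theta)}{\min(p_1,p_0)}.
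\]
For every $p_1$ and every such $\theta$, some model attains equality.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:three}, we may work in an $x$-model with $x\in F$, so that $x_a\le\varepsilon$. The laws of $Z$ in the two groups are then at total variation distance $V=\max_a x_a/p_a$. We have
\[
\sigma_a-\tau_a=p_{1-a}\sum_z\big(\pr(z|a)-\pr(z|1-a)\big)\mu(a,z),
\]
so $|\sigma_a-\tau_a|\le p_{1-a}V$. Summing over $a$ gives the bound. For equality, assume $p_1\le p_0$ and take $u_1=\varepsilon$, $u_0=p_0$. Then \eqref{eq:Gbin} gives $G(\varepsilon,0)=\varepsilon/p_1$.
\end{proof}

\subsection{Explaining a disparity away}

\begin{corollary}\label{cor:away}
Let $Y$ be binary, assume full support, and let $\statDisp>0$. A compatible model with $\ACE\le0$ and $H(Z)\le\theta$ exists if and only if
\[
\theta\ge h\Big(\frac{p_1p_0\,\statDisp}{\max(u_1,u_0)}\Big).
\]
\end{corollary}

\begin{proof}
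Put $\Delta=p_1p_0\,\statDisp=u_1u_0-(p_1-u_1)(p_0-u_0)$ and $d_a=\Delta/u_{1-a}$, so that $d_a<u_a$. For $t\le u_1$,
\[
G(t,0)=t\Big(\frac{u_0}{p_0}+\frac{p_0(p_1-u_1)}{p_1(p_1-t)}\Big).
\]
This is strictly increasing in $t$. Since $p_1-d_1=(p_1-u_1)p_0/u_0$, it equals $\statDisp$ at $t=d_1$. The same holds for $G(0,t)$ at $t=d_0$. For $\varepsilon\le\min(d_1,d_0)$, only the first two terms of \eqref{eq:main} are present. So the nondecreasing function $B^+$ first reaches $\statDisp$ at $\theta=h(\min(d_1,d_0))$.
\end{proof}

This threshold equals the common entropy of $A$ and $Y$ computed in~\cite{KLE}, which is the entropy needed to remove the effect in every stratum. The corollary adds that no entropy is saved by letting effects of opposite signs cancel on average.

\subsection{Comparison with earlier bounds}

\paragraph{Mutual information.} Let $A$ and $Y$ be binary with full support, and let $Y_a$ be the outcome under $do(a)$. The bounds of~\cite{JWK} replace $H(Z)\le\theta$ by $I(Y_a;A)\le\theta$. This mutual information is a smooth function of $\nu=\pr(Y_a=1|A\ne a)$, with minimum $0$ at $\nu=\pr(Y=1|a)$. It grows at most quadratically near that point, so the relaxed interval for $\pr(Y=1|do(a))$ has width $\Omega(\sqrt\theta)$ as $\theta\to0$. By Corollary~\ref{cor:single}, the exact width is $\Theta(h^{-1}(\theta))=\Theta(\theta/\log(1/\theta))$.

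For example, take $p_1=p_0=\frac12$ with acceptance rates $0.6$ and $0.4$. The relaxation admits $Y_1=Y_0=Y$, and hence a zero effect, as soon as $\theta\ge I(A;Y)\approx0.029$. Theorem~\ref{th:binary} gives the following exact ranges, rounded to three decimals.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\varepsilon$ & $0.01$ & $0.05$ & $0.1$ & $1/6$\\
$\theta=h(\varepsilon)$ & $0.081$ & $0.286$ & $0.469$ & $0.650$\\
\midrule
Range of $\ACE$ & $[0.190,0.210]$ & $[0.148,0.253]$ & $[0.090,0.315]$ & $[0,0.417]$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Binary confounders.} Maximizing \eqref{eq:BZT} does not give the true extreme in general. Take $p_1=p_0=\frac12$ and $u_1=u_0=0.05$. Three strata produce the bias $D(0)=0.1$ with entropy $\cH(0.05,0.05)\approx0.569$. A binary law of entropy less than $1$ has all its cuts on the axes, where $D>0$. By Proposition~\ref{prop:law}, its bias is strictly less than $0.1$.

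\paragraph{Confounded fraction.} The constraint $H(Z)\le h(\varepsilon)<1$ can also be relaxed by allowing a fraction $\varepsilon$ of the units to be arbitrarily confounded, as in~\cite{BK,Duarte}. The proof of Theorem~\ref{th:int} shows that this loses nothing when $\varepsilon\le\min_a u_a$. It is not exact in general. In the last example with $\varepsilon=0.1$, it admits $x=(0.05,0.05)$ and the bias $0.1$. However, $D(x)=0$ requires $x\ge(0.05,0.05)$, and \eqref{eq:down} excludes such points from $F$ because $h(0.1)\approx0.469<\cH(0.05,0.05)$. So $B^+(h(0.1))<0.1$.

\section{Concurrent biases}

Suppose that an auditor ignores a confounder $Z$ and adjusts for a discrete collider $W$ generated from $(A,Y)$ alone.

\begin{proposition}
Let $Y$ be binary, assume full support, and let $\theta,\theta'>0$. Over compatible models with $H(Z)\le\theta$, and colliders with $H(W)\le\theta'$ for which $\statDisp_W$ is defined, the total bias $\statDisp_W-\ACE$ has supremum $B^+(\theta)+B^-(\theta')$ and infimum $-B^-(\theta)-B^+(\theta')$.
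\end{proposition}

\begin{proof}
The total bias is $\confBias+\selBias$. Given the observed law, the first term depends only on the model for $(Z,A,Y)$, and the second only on the law of $W$ given $(A,Y)$. These can be chosen independently. Apply Theorems~\ref{th:general} and~\ref{th:sel}.
\end{proof}

\section{Conclusion}

For two groups, the observed data and an entropy bound determine an explicit interval of possible confounding biases, and three strata realize every point of it. The same computation gives the extremes of selection bias, and those of measurement bias for finite or atomless proxies. An auditor can thus state exactly how much hidden entropy is needed to overturn a finding of discrimination. The exact range of a general contrast among three or more groups, beyond the entropy level covered by Theorem~\ref{th:int}, remains open.

\end{document}
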